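\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tmix}{t_{\rm mix}}

\title{Back-Pressure Guards Make Every Scheduling Policy\\ Mix Rapidly in Heavy Traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A back-pressure guarded policy follows a learned rule while the network holds at most $H$ jobs, and follows back-pressure otherwise. At load $1-\delta$, the known mixing bound for this class is exponential in $H$ and in $1/\delta$. We prove that in any multi-class queueing network, every guarded policy mixes in $\delta^{-2}e^{O(1+\delta H)}$ time slots, whatever the learned rule does. Both factors are necessary. For thresholds of the natural order $1/\delta$, the whole class therefore mixes as fast as a single queue, up to a constant factor. Without the guard, policies of comparable cost can need $e^{\Omega(1/\delta)}$ slots. The result allows any number of bottlenecks and service times that are not memoryless. In balanced memoryless networks, the guard raises the optimal cost by a fraction of only $O(e^{-\Omega(\delta H)})$. As a consequence, zeroth-order optimization of any smooth policy parameterization has single-trajectory sample complexity polynomial in $1/\delta$.
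\end{abstract}

\section{Introduction}

A scheduling policy can be judged from observed costs only if it reaches steady state in reasonable time. The theory of average-cost reinforcement learning commonly assumes this, through a bound on the mixing time of \emph{every} policy \citep{EKM,JS}. For queueing networks the assumption is doubtful. At load $1-\delta$ a single queue already needs order $\delta^{-2}$ slots \citep{Whitt}. A learned policy, such as the neural policies of \citet{DG}, is an almost arbitrary function on a region of diameter $1/\delta$, and it can create barriers that take exponential time to cross.

\citet{LXM} restricted learning to a bounded region and used a stabilizing policy outside it. Under assumptions on the optimal truncated policy, they showed that the loss decays exponentially in the threshold at a fixed load. \citet{Murthy} and \citet{GMS} analyzed tabular natural policy gradient, with constants that depend on a policy-independent lower bound on multi-step transition probabilities within a finite set. The closest work is that of \citet{WZY}. They proved that back-pressure guarded policies mix uniformly, deduced that the average cost is smooth, and showed that zeroth-order search with exact costs finds stationary points. Their mixing proof waits for a run of slots in which no job arrives and the network empties. The resulting bounds are at least exponential in $\max\{H,1/\delta\}$.

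This paper determines the order of the worst-case mixing time over guarded policies: it is $\delta^{-2}e^{\Theta(\delta H)}$ for $H$ of order $1/\delta$ or larger. A policy can prevent the network from emptying, but it cannot prevent the bottleneck workload from fluctuating upward. Every policy is therefore carried deep into the guarded region, where back-pressure erases the initial state. We derive polynomial bounds on smoothness, on policy evaluation and on the sample complexity of zeroth-order search. We also bound the cost of the guard uniformly in the load. We know of no earlier mixing bound for this class that is polynomial in $1/\delta$.

Several tools are borrowed. The norm in Lemma~\ref{lem:norm} is a discrete version of the construction of \citet{DI} for normal reflection. \citet{STG} proved a related bound between a back-pressure path and its fluid solution. Coupling by change of measure is used as in \citet{ATW}, and the final contraction follows \citet{HM}. That overloaded back-pressure moves along a ray was shown for fluid models by \citet{SW}.

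We write $[N]=\{1,\dots,N\}$, $[a]^+=\max\{a,0\}$, $e_i$ for a unit vector and $\|\cdot\|$ for the Euclidean norm. The \emph{drift} of a process is its conditional expected one-step increment.

\section{Problem Formulation}

\subsection{Multi-Class Queueing Networks}

Time is slotted. There are $N$ queues, partitioned into nonempty sets $\mathcal N_1,\dots,\mathcal N_M$, one for each server. A job that finishes at queue $i$ moves to $i^+\in[N]\cup\{0\}$, where $0$ is the exit, and every route reaches the exit. Let $R_{ij}=\mathbf 1\{j=i^+\}$. Coordinate $0$ of any vector is understood to be zero.

\noindent\textbf{Arrival and service processes:} In each slot a job arrives at queue $i$ with probability $\lambda_i$. We call $i$ a \emph{source} if $\lambda_i>0$. A job at queue $i$ needs $\sigma_i\ge1$ slots of service, with rate $\mu_i=1/\E\sigma_i$ and hazard $p_i(k)=\Prob(\sigma_i=k+1\mid\sigma_i>k)$. All arrivals and service times are independent. Service is head-of-line and preemptive-resume.

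The state is $x=(q,z)$. Here $q$ is the queue-length vector and $z_i$ is the service already received by the first job in queue $i$, with $z_i=0$ if $q_i=0$. The action set is
\[
\mathcal U=\Big\{u\in\{0,1\}^N:\sum_{i\in\mathcal N_m}u_i\le1\ \text{ for all }m\Big\},
\]
and $\mathcal U(q)$ consists of the actions that serve no empty queue. If $A(t)$ and $S(t)$ count the arrivals and completions in the first $t$ slots, then
\begin{equation}\label{eq:dyn}
q(t)=q(0)+A(t)-(I-R^\top)S(t).
\end{equation}
The holding cost is $c(q)=\sum_ic_iq_i$, with $c_i\in(0,1]$.

\subsection{Stability Region}

Define the effective rates, the loads and the slack by
\[
\tilde\lambda=(I-R^\top)^{-1}\lambda,\qquad \varrho_m=\sum_{i\in\mathcal N_m}\tilde\lambda_i/\mu_i,\qquad \delta=1-\max_m\varrho_m .
\]

\begin{assumption}\label{as:model}
We have $\delta>0$, and every queue lies on the route of some source. For some $\eta>0$, every source has $\lambda_i\ge\eta$, and $\eta\le p_i(k)\le1-\eta$ for all $i$ and $k$.
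\end{assumption}

Assumption~\ref{as:model} is in force throughout. It contains the model of \citet{WZY}, in which service is geometric and every queue is a source. It also covers criss-cross and reentrant networks, and finite mixtures of geometric service times, for which $q(t)$ alone is not Markov.

\noindent\textbf{Constants:} The letters $C$ (large) and $\gamma$ (small) denote positive constants that may change from line to line. They depend only on $(\mathcal N_m)$, $R$, $\mu$, $c$ and $\eta$. They never depend on $\lambda$, $\delta$, the threshold $H$ or the policy. Likewise, $\Gamma$ denotes a quantity of the form
\[
\Gamma=\exp\big(C(1+\delta H)\big).
\]

\subsection{Back-Pressure Guarded Policy}

Let $w_i(y)=\mu_i(y_i-y_{i^+})$. Back-pressure \citep{TE} maximizes $\sum_iw_i(q)u_i$ over $\mathcal U(q)$, with a fixed deterministic tie-breaking rule. For $H\ge0$, let $\Pi_H$ be the set of stationary randomized policies $\pi(\cdot\mid q)$ that use back-pressure whenever $\|q\|_1>H$. Below the threshold a policy is arbitrary and may idle. It does not observe $z$. Back-pressure itself belongs to every $\Pi_H$.

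Let $P_\pi$ be the transition kernel of $x(t)$ and $\nu^\pi$ its stationary distribution. Define
\[
J(\pi)=\limsup_{n\to\infty}\frac1n\sum_{t<n}\E\,c(q(t)),\qquad
\tmix^\pi(x)=\min\Big\{t:\|P_\pi^t(x,\cdot)-\nu^\pi\|_{\rm TV}\le\frac14\Big\},
\]
where the network starts empty in the definition of $J$. Let $J^*$ be the infimum of $J$ over \emph{all} policies, including unguarded and history-dependent ones.

\section{Zeroth-Order Policy Optimization on a Single Trajectory}

Let $\pi_\theta\in\Pi_H$, $\theta\in\R^d$, be a parameterized family, and write $J(\theta)=J(\pi_\theta)$. Algorithm~\ref{alg} is the partitioned method of \citet{WZY}, with exact costs replaced by time averages. With $D=1$ it is their accept-if-better method. The network starts empty and is never reset.

\begin{algorithm}[h]
\caption{Zeroth-order policy optimization from one trajectory}\label{alg}
\begin{algorithmic}[1]
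\REQUIRE $\theta_0$, step $\beta$, run length $n$, and a partition $\mathcal D_1,\dots,\mathcal D_D$ of $[d]$
\FOR{$k=0,\dots,K-1$}
\STATE draw $v_k$ uniformly from $\{-1,1\}^d$, and let $v_{k,j}$ equal $v_k$ on $\mathcal D_j$ and zero elsewhere;
\STATE run $\pi_{\theta_k}$ for $n$ slots and record the mean cost $\hat J_{k,0}$;
\STATE for $j=1,\dots,D$, run $\pi_{\theta_k+\beta v_{k,j}}$ for $n$ slots and record the mean cost $\hat J_{k,j}$;
\STATE set $\theta_{k+1}=\theta_k+\beta\sum_j\mathbf 1\{\hat J_{k,j}<\hat J_{k,0}\}\,v_{k,j}$.
\ENDFOR
\STATE return $\bar\theta$, drawn uniformly from $\theta_0,\dots,\theta_{K-1}$.
\end{algorithmic}
\end{algorithm}

\section{Main Results and Proof Roadmaps}

\subsection{Main Results}

\begin{theorem}[Uniform rapid mixing]\label{thm:mix}
There is a constant $\kappa>0$ such that the following holds with $W(x)=\exp(\kappa\delta\|q\|)$. Every $\pi\in\Pi_H$ has a unique stationary distribution, and for all $x$ and $t\ge0$,
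\begin{equation}\label{eq:mix}
\sum_{x'}\big|P_\pi^t(x,x')-\nu^\pi(x')\big|\,W(x')\le\Gamma\,W(x)\,e^{-\delta^2t/\Gamma}.
\end{equation}
In particular, $\tmix^\pi(x)\le\Gamma\delta^{-2}(1+\delta\|q\|)$. Moreover, $\gamma/\delta\le J(\pi)\le C(H+1/\delta)$.
\end{theorem}

The next theorem shows that both factors, and the guard itself, are needed.

\begin{theorem}[Lower bounds]\label{thm:lower}
\emph{(a)} In every network, every $\pi\in\Pi_H$ has a state $x$ with $\|q\|\le C(H+1/\delta)$ and $\tmix^\pi(x)\ge\delta^{-2}$.

Consider next one server and two queues without routing, with geometric service, $\mu_i=1/2$, $\lambda_i=(1-\delta)/4$ and $\delta\le1/2$.

\emph{(b)} If $\delta H\ge C$, there are $\pi\in\Pi_H$ and $x$ with $\|q\|_1\le H$ such that $\tmix^\pi(x)\ge\gamma\delta^{-2}e^{\gamma\delta H}$.

\emph{(c)} There are an unguarded stationary policy $\pi$ with $J(\pi)\le C/\delta$ and a state $x$ with $\|q\|_1\le2/\delta$ such that $\tmix^\pi(x)\ge\gamma e^{\gamma/\delta}$.
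\end{theorem}

The product $\delta H$ also controls the loss caused by the guard.

\begin{theorem}[Cost of the guard]\label{thm:price}
Suppose that service is geometric and that $1-\varrho_m\le B\delta$ for every server $m$ from which jobs exit. With constants that may also depend on $B$, for every $H$ there is $\pi\in\Pi_H$ such that
\[
J(\pi)\le\big(1+Ce^{-\gamma\delta H}\big)J^*.
\]
\end{theorem}

The condition holds with $B=1$ when all servers are equally loaded. For $\varepsilon\in(0,1)$ and $H=C\delta^{-1}\log(2/\varepsilon)$, the class $\Pi_H$ then contains a $(1+\varepsilon)$-optimal policy, while $\Gamma\le(2/\varepsilon)^{C}$ at every load.

For statements about gradients we use the assumption of \citet{WZY}.

\begin{assumption}\label{as:smooth}
For all $q$, $\theta$ and $\theta'$,
\begin{align*}
\sum_u|\pi_{\theta'}(u|q)-\pi_\theta(u|q)|&\le L_0\|\theta'-\theta\|,\\
\sum_u|\pi_{\theta'}(u|q)-\pi_\theta(u|q)-\ip{\nabla\pi_\theta(u|q)}{\theta'-\theta}|&\le\tfrac12L_1\|\theta'-\theta\|^2.
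\end{align*}
\end{assumption}

\begin{theorem}[Evaluation and smoothness]\label{thm:eval}
\emph{(a)} For $\pi\in\Pi_H$, the mean cost $\hat J$ over $n$ slots from state $x$ satisfies
$\E(\hat J-J(\pi))^2\le\Gamma W(x)\delta^{-4}/n$.

\emph{(b)} Under Assumption~\ref{as:smooth},
\[
|J(\theta')-J(\theta)-\ip{\nabla J(\theta)}{\theta'-\theta}|\le\tfrac12L_J\|\theta'-\theta\|^2,\qquad L_J=\Gamma\,(L_1\delta^{-3}+L_0^2\delta^{-5}).
\]

\emph{(c)} Let $\lambda'$ have the same sources as $\lambda$, with $\|\lambda'-\lambda\|\le\gamma\delta$, and let $J'$ be the average cost under $\lambda'$. Then
\[
\sup_{\pi\in\Pi_H}\frac{|J'(\pi)-J(\pi)|}{J(\pi)}\le\Gamma\,\frac{\|\lambda'-\lambda\|}{\delta}.
\]
\end{theorem}

Suppose the service distributions are known. By (c) and Hoeffding's inequality, $\Gamma\delta^{-2}\varepsilon^{-2}\log(2N/\omega)$ slots of arrival data determine the costs of \emph{all} guarded policies at once, to relative error $\varepsilon$ with probability $1-\omega$.

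\begin{theorem}[Sample complexity]\label{thm:zo}
Let $\varepsilon\in(0,1)$ and run Algorithm~\ref{alg}, which uses $K(D+1)n$ slots.

\emph{(a)} Let $D=1$, and let the parameterization and $\beta$ be arbitrary. If $K\ge\Gamma/\varepsilon$ and $n\ge\Gamma\delta^{-2}\varepsilon^{-2}$, then for a fresh uniform $v\in\{-1,1\}^d$,
\[
\E\big[1-J(\bar\theta+\beta v)/J(\bar\theta)\big]^+\le\varepsilon .
\]

\emph{(b)} Under Assumption~\ref{as:smooth}, let $\beta=\varepsilon/(12L_Jd)$. If $K\ge\Gamma L_Jd\,\delta^{-1}\varepsilon^{-2}$ and $n\ge\Gamma(DL_Jd)^2\delta^{-4}\varepsilon^{-4}$, then $\E\|\nabla J(\bar\theta)\|\le\varepsilon$.
\end{theorem}

For $H=O(1/\delta)$, part (a) uses $O(\delta^{-2}\varepsilon^{-3})$ slots, and part (b) is polynomial in $1/\delta$, $d$ and $1/\varepsilon$. We do not claim that the exponents in part (b) or in $L_J$ are sharp.

\subsection{Proof Roadmaps}

From now on we use the scales
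\[
\ell=H+1/\delta,\qquad \Lambda=\delta\ell=1+\delta H,\qquad T=\lceil\ell/\delta\rceil .
\]
They satisfy $\Lambda\le\ell\le T\le2\ell^2$, $\delta T\le2\ell$, $\delta^2T\le2\Lambda$ and $\ell^2/T\le\Lambda$.

\subsubsection{Proof Roadmap of Theorem~\ref{thm:mix}}

We make two copies of the network meet within $O(T)$ slots, with probability $e^{-C\Lambda}$, in three steps.

\begin{enumerate}
\item \textbf{Leaving the learned region.} Raising the arrival rates by $O(\delta)$ overloads the network under every policy. Doing so for $O(T)$ slots costs relative entropy $O(\Lambda)$. It brings both copies near a common point far above the threshold (Lemma~\ref{lem:lift}).
\item \textbf{Contracting the distance.} In a suitable norm, the mean back-pressure dynamics never push two distant copies apart (Lemma~\ref{lem:norm}). A small feedback change to the service times of one copy then halves a distance $r$ in $O(s)$ slots, at entropy cost $O(r^2/s)$ (Lemma~\ref{lem:half}). Repeated halving reaches distance $O(\Lambda)$ at total cost $O(\Lambda)$.
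\item \textbf{Meeting exactly.} An explicit sequence of $O(\Lambda)$ events equalizes the queue lengths (Lemma~\ref{lem:roll}). The hidden service ages are then matched with constant probability (Lemma~\ref{lem:ages}).
\end{enumerate}

A drift inequality at rate $\delta^2$ turns this coupling into \eqref{eq:mix}.

\subsubsection{Proof Roadmaps of Theorems~\ref{thm:lower}--\ref{thm:zo}}

The slow policies in Theorem~\ref{thm:lower} store one bit, namely which queue is longer, and protect it until the guard intervenes. For Theorem~\ref{thm:price}, we show that the square root of the scaled optimal relative value function is Lipschitz, uniformly in $\delta$. We then join an optimal policy to back-pressure by taking the minimum of two Lyapunov functions. Theorem~\ref{thm:eval} follows from \eqref{eq:mix} and the Poisson equation. Theorem~\ref{thm:zo} adapts the descent argument of \citet{WZY} to noisy comparisons.

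\section{Conclusions}

A back-pressure guard at height $O(1/\delta)$ forces every policy to mix at the best possible heavy-traffic rate. This removes the exponential dependence on the load from the analysis of zeroth-order scheduling. Three limits remain. The constants are not shown to be polynomial in the size of the network. Theorem~\ref{thm:price} needs geometric service and heavily loaded exit servers. Theorem~\ref{thm:zo} gives local guarantees only.

\begin{thebibliography}{99}\small
\bibitem[Arnaudon et al.(2006)]{ATW} M. Arnaudon, A. Thalmaier and F.-Y. Wang. Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below. \emph{Bull. Sci. Math.} 130, 2006.
\bibitem[Dai and Gluzman(2022)]{DG} J. G. Dai and M. Gluzman. Queueing network controls via deep reinforcement learning. \emph{Stochastic Systems} 12, 2022.
\bibitem[Dupuis and Ishii(1991)]{DI} P. Dupuis and H. Ishii. On Lipschitz continuity of the solution mapping to the Skorokhod problem, with applications. \emph{Stochastics} 35, 1991.
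\bibitem[Even-Dar et al.(2009)]{EKM} E. Even-Dar, S. Kakade and Y. Mansour. Online Markov decision processes. \emph{Math. Oper. Res.} 34, 2009.
\bibitem[Grosof et al.(2024)]{GMS} I. Grosof, S. T. Maguluri and R. Srikant. Convergence of natural policy gradient for a family of infinite-state queueing MDPs. arXiv:2402.05274, 2024.
\bibitem[Hairer and Mattingly(2011)]{HM} M. Hairer and J. Mattingly. Yet another look at Harris' ergodic theorem for Markov chains. \emph{Seminar on Stochastic Analysis, Random Fields and Applications VI}, 2011.
\bibitem[Jin and Sidford(2020)]{JS} Y. Jin and A. Sidford. Efficiently solving MDPs with stochastic mirror descent. arXiv:2008.12776, 2020.
\bibitem[Liu et al.(2020)]{LXM} B. Liu, Q. Xie and E. Modiano. RL-QN: A reinforcement learning framework for optimal control of queueing systems. arXiv:2011.07401, 2020.
\bibitem[Murthy et al.(2024)]{Murthy} Y. Murthy, I. Grosof, S. T. Maguluri and R. Srikant. Performance of NPG in countable state-space average-cost RL. arXiv:2405.20467, 2024.
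\bibitem[Sennott(1989)]{Sennott} L. Sennott. Average cost optimal stationary policies in infinite state Markov decision processes with unbounded costs. \emph{Oper. Res.} 37, 1989.
\bibitem[Shah and Wischik(2011)]{SW} D. Shah and D. Wischik. Fluid models of congestion collapse in overloaded switched networks. \emph{Queueing Systems} 69, 2011.
\bibitem[Sharifnassab et al.(2018)]{STG} A. Sharifnassab, J. N. Tsitsiklis and S. J. Golestani. Fluctuation bounds for the Max-Weight policy, with applications to state space collapse. arXiv:1810.09180, 2018.
\bibitem[Tassiulas and Ephremides(1992)]{TE} L. Tassiulas and A. Ephremides. Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks. \emph{IEEE Trans. Automat. Control} 37, 1992.
\bibitem[Wang et al.(2026)]{WZY} D. Wang, Q. Zhang and L. Ying. Zeroth-order policy optimization for scheduling in queueing networks. arXiv:2611.01186, 2026.
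\bibitem[Whitt(1989)]{Whitt} W. Whitt. Planning queueing simulations. \emph{Management Science} 35, 1989.
\end{thebibliography}

\appendix

\section{Preliminary Lemmas}

Assumption~\ref{as:model} gives $\eta\le\mu_i\le1-\eta$, $\tilde\lambda_i\ge\eta$ and $\lambda_i\le(1-\delta)\mu_i$. Define
\[
G=(I-R^\top)\operatorname{diag}(\mu),\qquad
\phi_i(k)=1-\mu_i\E[\sigma_i-k\mid\sigma_i>k],\qquad
\hat q=q-(I-R^\top)\big(\phi_i(z_i)\big)_{i\in[N]}.
\]
The workload of server $m$ is $Y_m=\sum_{i\in\mathcal N_m}(G^{-1}\hat q)_i$.

\begin{lemma}\label{lem:hat}
We have $\|\hat q-q\|\le C$ and $0\le Y_m\le C\|q\|$. The increments of $q$, $\hat q$ and $Y_m$ are bounded by $C$. Under action $u\in\mathcal U(q)$, the drift of $\hat q$ is $\lambda-Gu$, and the drift of $Y_m$ is $\varrho_m-\sum_{i\in\mathcal N_m}u_i$.
\end{lemma}

\begin{proof}
Let $r_i(k)=\E[\sigma_i-k\mid\sigma_i>k]$. It lies in $[1,1/\eta]$ and satisfies $r_i(k)=1+(1-p_i(k))r_i(k+1)$. Also $\phi_i(0)=0$. When queue $i$ is served at age $k$, the drift of $S_i+\phi_i(z_i)$ is therefore
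\[
p_i(k)+(1-p_i(k))\phi_i(k+1)-\phi_i(k)=\mu_i .
\]
The drift formulas follow from \eqref{eq:dyn}. Finally, $\mu_i(G^{-1}\hat q)_i$ is the number of jobs at or upstream of $i$, minus $\phi_i(z_i)$. Since $-C\le\phi_i\le1$, and $\phi_i(z_i)=0$ when $q_i=0$, the bounds follow.
\end{proof}

For $y\in\R^N$, let
\[
w_m^*(y)=\Big[\max_{i\in\mathcal N_m}w_i(y)\Big]^+,\qquad F(y)=\max_{u\in\mathcal U}\ip{Gu-\lambda}{y}.
\]
Note that $\ip{Gu}{y}=\sum_iu_iw_i(y)$. Empty queues have nonpositive weight, so back-pressure maximizes $\ip{Gu}{q}$ over all of $\mathcal U$. Hence back-pressure actions $u,u'$ at $q,q'$ satisfy
\begin{equation}\label{eq:mono}
\ip{q-q'}{G(u-u')}\ge0 .
\end{equation}

\begin{lemma}\label{lem:F}
For all $y\in\R^N$ and $i\in\mathcal N_m$, we have $F(y)\ge\eta\,(w_m^*(y)-w_i(y))\ge0$. For $q\ge0$, we have $F(q)\ge\gamma\delta\|q\|$. Under the back-pressure action, for every $y\in\R^N$,
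\begin{equation}\label{eq:quad}
\text{the drift of }\|\hat q-y\|^2\text{ is at most }2F(y)-2F(q)+C .
\end{equation}
\end{lemma}

\begin{proof}
Since $\ip{\lambda}{y}=\sum_i(\tilde\lambda_i/\mu_i)w_i(y)$,
\[
F(y)=\sum_m\Big[(1-\varrho_m)w_m^*(y)+\sum_{i\in\mathcal N_m}\frac{\tilde\lambda_i}{\mu_i}\big(w_m^*(y)-w_i(y)\big)\Big].
\]
Every term is nonnegative, which gives the first claim. The largest coordinate of $q$ is a sum of at most $N$ differences $q_i-q_{i^+}$. So some $w_m^*(q)$ is at least $\gamma\|q\|$, which gives the second claim. By Lemma~\ref{lem:hat}, the drift in \eqref{eq:quad} is at most $2\ip{q-y}{\lambda-Gu}+C$. Here $\ip{q}{\lambda-Gu}=-F(q)$ and $\ip{y}{Gu-\lambda}\le F(y)$.
\end{proof}

\begin{lemma}\label{lem:cosh}
Let $\delta\le1$. Suppose a real process $\psi$ has increments bounded by $b_1$, and drift at most $-b_2\delta$ whenever $\psi>L$. If $\kappa>0$ and $\kappa b_1^2e^{\kappa b_1}\le b_2$, then $f=\cosh(\kappa\delta[\psi-L]^+)$ has drift at most $-\frac12b_2\kappa\delta^2(f-2)$.
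\end{lemma}

\begin{proof}
As a function of $\psi$, $f$ is continuously differentiable, with $f'=0$ for $\psi\le L$. It satisfies $f'\ge\kappa\delta(f-1)$ and $f''\le\kappa^2\delta^2f$. Over one increment it changes by a factor of at most $e^{\kappa b_1}$. By Taylor's formula, the drift is at most $-b_2\kappa\delta^2(f-1)+\frac12\kappa^2\delta^2b_1^2e^{\kappa b_1}f$.
\end{proof}

\begin{lemma}\label{lem:drift}
There is a constant $C_0$ such that, for every small enough constant $\kappa$, the function $\Psi(x)=\cosh(\kappa\delta[\|\hat q\|-C_0\ell]^+)$ satisfies $W/\Gamma\le\Psi\le CW$, and
\[
\E\Psi(x(t))\le e^{-\gamma\delta^2t}\Psi(x(0))+2,\qquad \E\|q(t)\|\le C(\ell+\|q(0)\|).
\]
This holds under every policy in $\Pi_H$, and under adaptive switching among such policies.
\end{lemma}

\begin{proof}
For large $C_0$, the condition $\|\hat q\|>C_0\ell$ implies $\|q\|_1>H$. Apply \eqref{eq:quad} with $y=0$ and use concavity of the square root. The drift of $\|\hat q\|$ is then at most $(C-2F(q))/(2\|\hat q\|)\le-\gamma\delta$. Lemma~\ref{lem:cosh} gives the first displayed bound. The second follows by Jensen's inequality, since $e^a/2\le\cosh a\le e^a$ for $a\ge0$. The same inequalities compare $\Psi$ with $W$.
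\end{proof}

A measure on pairs whose marginals are dominated by probability laws $Q$ and $Q'$ extends to a coupling of $Q$ and $Q'$: add the normalized product of the two remainders. We call this \emph{completing} the measure.

\begin{lemma}\label{lem:ent}
Let $(X,X')$ be a discrete random pair. Suppose $X$ has law $Q$, and the law of $X'$ has relative entropy at most $b$ with respect to $Q'$. If $\Prob((X,X')\in\mathcal A)\ge1/2$, then some coupling of $Q$ and $Q'$ gives $\mathcal A$ probability at least $\frac14e^{-4(b+1)}$.
\end{lemma}

\begin{proof}
Let $f$ be the density of the law of $X'$ with respect to $Q'$. Since $a\log a\ge-1$, we have $\E[\log f(X')]^+\le b+1$. So the event $\{(X,X')\in\mathcal A,\ f(X')\le e^{4(b+1)}\}$ has probability at least $1/4$. Restrict the joint law to this event, multiply it by $e^{-4(b+1)}$, and complete.
\end{proof}

\section{Proof of Theorem~\ref{thm:mix}}

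\subsection{Leaving the learned region}

\begin{lemma}\label{lem:lift}
There are a constant $C_1$ and a vector $\zeta$, with $\gamma\delta\le\|\zeta\|\le C\delta$ and $F(\zeta)\le C\delta^2$, such that the following holds. For every $\pi\in\Pi_H$, every $x$ with $\Psi(x)\le16$ and every integer $a\ge1$,
\[
\Prob_x\big(\|q(aT)-aT\zeta\|\le C_1\sqrt a\,\ell\big)\ge e^{-Ca\Lambda}.
\]
\end{lemma}

\begin{proof}
Let $\lambda^\circ=(1+\eta\delta)\lambda/(1-\delta)$. Its entries are below $1$. Since $1-\delta\ge\eta$, we have $\|\lambda^\circ-\lambda\|\le C\delta$. Let $\bar g$ be the projection of $\lambda^\circ$ onto $\mathcal P=\operatorname{conv}(G\mathcal U)$, and set $\zeta=\lambda^\circ-\bar g$.

Since $\lambda\in\mathcal P$, we have $\|\zeta\|\le C\delta$. For a most heavily loaded server $m$, the linear function $y\mapsto\sum_{i\in\mathcal N_m}(G^{-1}y)_i$ equals $1+\eta\delta$ at $\lambda^\circ$ and is at most $1$ on $\mathcal P$. Hence $\|\zeta\|\ge\gamma\delta$. The projection satisfies
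\begin{equation}\label{eq:proj}
\ip{\zeta}{Gu-\bar g}\le0\qquad\text{for all }u\in\mathcal U .
\end{equation}
Therefore $F(\zeta)\le\ip{\bar g-\lambda}{\zeta}\le C\delta^2$.

Now run $\pi$ with arrival rates $\lambda^\circ$, noting that $\|q(0)\|\le C\ell$. By \eqref{eq:proj}, the process $\ip{\zeta/\|\zeta\|}{\hat q}$ has drift at least $\|\zeta\|$ under every action. Its martingale part $Z(t)$ has bounded increments, so $\exp(-bZ(t)-Cb^2t)$ is a supermartingale for each $b>0$. Take $b$ to be a small multiple of $\delta$ and apply the maximal inequality. With probability at least $3/4$, we get $Z(t)\ge-\|\zeta\|t/2-C/\delta$ for all $t$. On this event $\|q(t)\|_1>H$ for all $t\ge t_1$, where $t_1=CT$.

Let $\tau$ be the first $t\ge t_1$ with $\|q(t)\|_1\le H$, and let $v(t)=\hat q(t)-t\zeta$. Choose $L=C\ell$ so that $\|v(0)\|\le L$, and so that $\|v(t)\|\le L$ whenever $t\le t_1$ and $\|q(t)\|_1\le H$. If $t<\tau$ and $\|v(t)\|>L$, then back-pressure is in use. The drift of $v$ is $\bar g-Gu$, and by \eqref{eq:proj},
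\[
\ip{v}{\bar g-Gu}\le\ip{q}{\bar g-Gu}+t\ip{\zeta}{Gu-\bar g}+C\le C .
\]
The function $f(v)=([\|v\|-L]^+)^2$ has the $2$-Lipschitz gradient $2[1-L/\|v\|]^+v$. Thus $f(v(t\wedge\tau))$ has drift at most $C$, and its mean at time $aT$ is at most $Ca\ell^2$. Since $\Prob(\tau=\infty)\ge3/4$, Markov's inequality shows that the event in the lemma has probability at least $1/2$ under $\lambda^\circ$.

The relative entropy of $aT$ slots of arrivals under $\lambda^\circ$, with respect to $\lambda$, is at most $C\delta^2aT\le Ca\Lambda$. Lemma~\ref{lem:ent}, with a constant $X$, completes the proof.
\end{proof}

\subsection{Contracting the distance}

\begin{lemma}\label{lem:norm}
There is a norm with $\|y\|\le\|y\|_*\le2\|y\|$ such that, for all $y\in\R^N$ and all $g=G(u-u')$ with $u,u'\in\mathcal U$,
\[
\|y-g\|_*\le\max\Big\{\|y\|_*,\ C\big(1+[-\ip{y}{g}]^+\big)\Big\}.
\]
\end{lemma}

\begin{proof}
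Consider the finitely many subspaces $E$ that are intersections of sets $g^\perp$, including $E=\R^N$. Let $P_E$ be the orthogonal projection onto $E$. Let $\iota$ be the smallest nonzero value of $\|P_Eg\|$, and let $\epsilon=\iota/(4\max_g\|g\|)\le1/4$. Define
\[
\|y\|_*^2=\max_E\frac{\|P_Ey\|^2}{1-\epsilon^{2\dim E+2}} .
\]
Put $y'=y-g$ and $b=\|y'\|_*$. Let $E$, of dimension $k$, attain the maximum for $y'$. If $\ip{P_Ey'}{g}\ge0$, then $\|P_Ey\|\ge\|P_Ey'\|$, and so $b\le\|y\|_*$.

Otherwise $P_Eg\ne0$, and $E'=E\cap g^\perp$ has dimension $k-1$. Comparing $E$ with $E'$ and with $\R^N$ gives
\[
\frac{\ip{P_Ey'}{g}^2}{\|P_Eg\|^2}=\|P_Ey'\|^2-\|P_{E'}y'\|^2\ge(\epsilon^{2k}-\epsilon^{2k+2})b^2,
\qquad \|y'-P_Ey'\|^2\le\epsilon^{2k+2}b^2 .
\]
Hence $\ip{P_Ey'}{g}\le-\iota\epsilon^kb/2$ and $|\ip{y'-P_Ey'}{g}|\le\iota\epsilon^kb/4$. Adding these yields $\ip{y}{g}-\|g\|^2\le-\iota\epsilon^Nb/4$, which is the second alternative.
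\end{proof}

Let $Q_x$ denote the path law of pure back-pressure from $x$, over the horizon under discussion.

\begin{lemma}\label{lem:half}
There are an integer constant $n_0$ and a constant $C$ such that the following holds. Let $r\ge C$, let $s$ be an integer with $Cr\le s\le r^3$, and let $x,x'$ satisfy $\|q-q'\|_*\le r$. Then there is a pair of random paths of length $n_0s$, starting from $(x,x')$, such that:
\begin{enumerate}
\item[(i)] the first path has law $Q_x$;
\item[(ii)] the law of the second has relative entropy at most $Cr^2/s$ with respect to $Q_{x'}$;
\item[(iii)] with probability at least $1-C(1+F(q))/r$, the difference $\Delta(t)=q(t)-q'(t)$ satisfies $\max_t\|\Delta(t)\|_*\le2r$ and $\|\Delta(n_0s)\|_*\le r/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
In this proof, $O(\cdot)$ hides constants that do not depend on $n_0$. We choose $n_0$ large, and then $C$ large in terms of $n_0$. In particular, $r\ge n_0^2$.

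\textbf{Construction.} Both copies use back-pressure and receive the same arrivals. The $k$th job served at queue $i$ needs $\sigma_{i,k}$ slots in the first copy and $\sigma'_{i,k}$ slots in the second. For $k=1$ these are residual times, drawn independently given the initial ages. For $k\ge2$ the $\sigma_{i,k}$ are independent copies of $\sigma_i$, so (i) holds. We set $\sigma'_{i,k}=\sigma_{i,k}$ for $k\ge2$, except in the blocks
\[
\mathcal B_{i,j}=\big\{k:(j+\tfrac13)\tilde\lambda_is<k\le(j+\tfrac23)\tilde\lambda_is\big\},\qquad 0\le j<n_0 .
\]
The $j$th blocks are altered according to a vector $b_j\in\R^N$, defined below. If $b_{j,i}\ge0$, each value $1$ in $\mathcal B_{i,j}$ is independently changed to $2$ with probability $b_{j,i}/(|\mathcal B_{i,j}|\,\Prob(\sigma_i=1))$. If $b_{j,i}<0$, each value $2$ is independently changed to $1$ with probability $|b_{j,i}|/(|\mathcal B_{i,j}|\,\Prob(\sigma_i=2))$. The expected total change in the block is $b_{j,i}$.

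Let $U(t)$ and $U'(t)$ count the service slots given to each queue before time $t$, and define
\[
y(t)=\Delta(0)-G\Big(U(t)-U'(t)+\sum_{j:\,js<t}b_j\Big).
\]
Call $j$ \emph{active} if $\|y(js)\|_*\le r$ and $\max\{S_i(js),S_i'(js)\}+1<\min\mathcal B_{i,j}$ for all $i$. Set $b_j=(2/n_0)G^{-1}y(js)$ if $j$ is active, and $b_j=0$ otherwise.

This definition is not circular. To compute $b_j$, run both copies until time $js$, and stop early if the next job to be served at some queue $i$ belongs to $\mathcal B_{i,j}$. This uses only the arrivals and the service times with $k<\min\mathcal B_{i,j}$. Also $\|b_j\|=O(r/n_0)$, $|\mathcal B_{i,j}|\ge\eta s/4$, and the values $1$ and $2$ each have probability at least $\eta^2$. So the alteration probabilities are at most $1$.

\textbf{Entropy.} Reveal the arrivals, and then the service times block by block. Given everything that precedes the $j$th blocks, their entries $\sigma'_{i,k}$ are independent. The law of each differs from that of $\sigma_i$ by $O(r/s)$ at two atoms of mass at least $\eta^2$. Each entry therefore contributes relative entropy $O(r^2/s^2)$. There are at most $Nn_0s$ entries, so the chain rule and convexity bound the relative entropy of the second copy's inputs by $Cr^2/s$. Its path is a function of these inputs, which proves (ii).

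\textbf{Good events.} Consider the following conditions, for all queues $i$.
\begin{enumerate}
\item[(G1)] $|S_i(js)-\tilde\lambda_ijs|\le\tilde\lambda_is/6$ for all $j\le n_0$.
\item[(G2)] The times $\sigma'_{i,1}$ and $\sigma_{i,k}$, $k\le n_0s+1$, are at most $r/n_0$. Moreover, for $1\le k\le k'\le n_0s$,
\[
\Big|\sum_{l=k+1}^{k'}\sigma_{i,l}-\frac{k'-k}{\mu_i}\Big|\le\frac{k'-k+r}{n_0}.
\]
\item[(G3)] The number of alterations in each $\mathcal B_{i,j}$ is within $r/n_0^2$ of $|b_{j,i}|$.
\end{enumerate}
By \eqref{eq:quad} with $y=q(0)$, we have $\E\|q(t)-q(0)\|^2\le C(1+F(q))t$. By \eqref{eq:dyn}, a bound of the same form holds for $\E\|S(t)-\tilde\lambda t\|^2$. Chebyshev's inequality shows that (G1) fails with probability at most $C(1+F(q))/s$.

Service times have geometric tails, and the counts in (G3) are conditionally binomial with means $|b_{j,i}|=O(r)$. By Bernstein's inequality and a union bound, (G2) or (G3) fails with probability at most $Cr^6e^{-\gamma r}\le C/r$.

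\textbf{Induction.} Assume (G1)--(G3). We show that for all $t\le n_0s$,
\begin{equation}\label{eq:ind}
\|y(t)\|_*\le r\max\big\{(1-2/n_0)^{\lceil t/s\rceil},\tfrac14\big\},\qquad \|\Delta(t)-y(t)\|_*=O(r/n_0).
\end{equation}
This holds at $t=0$. Suppose it holds up to time $t$, where $js\le t<(j+1)s$. For large $n_0$ we then have $\|\Delta\|_*\le2r$ up to time $t$. Since
\begin{equation}\label{eq:diff}
\Delta=\Delta(0)-(I-R^\top)(S-S'),
\end{equation}
it follows that $\|S-S'\|=O(r)$ up to time $t+1$.

Combine this with (G1) and $s\ge Cr$. Both $S_i(js)$ and $S'_i(js)$ lie within $\tilde\lambda_is/4$ of $\tilde\lambda_ijs$, and $S_i'(t+1)\le(j+\frac54)\tilde\lambda_is$. Hence $j$ is active. By time $t+1$, the second copy has finished all blocks before the $j$th and has not begun any block after it. So (G2), (G3) and $\|b_j\|=O(r/n_0)$ give, at time $t+1$,
\[
U_i=\sum_{k\le S_i}\sigma_{i,k}+O(r/n_0),\qquad
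U_i'=\sum_{k\le S_i'}\sigma_{i,k}+\sum_{j'\le j}b_{j',i}+O(r/n_0).
\]
Subtract, and use (G2) with $|S_i-S_i'|=O(r)$:
\[
U_i-U_i'+\sum_{j'\le j}b_{j',i}=\frac{S_i-S_i'}{\mu_i}+O(r/n_0).
\]
Multiplying by $G$ and comparing with \eqref{eq:diff} gives the second part of \eqref{eq:ind} at time $t+1$. Its constant does not grow with $t$, because we used only the bounds $\|\Delta\|_*\le2r$ and $\|y\|_*\le r$.

For the first part, write $y(t+1)=\tilde y-g$ with $g=G(u(t)-u'(t))$. Here $\tilde y=(1-2/n_0)y(t)$ if $t=js$, and $\tilde y=y(t)$ otherwise. In both cases $\|\tilde y-\Delta(t)\|=O(r/n_0)$, so \eqref{eq:mono} gives $\ip{\tilde y}{g}\ge-O(r/n_0)$. For large $n_0$, Lemma~\ref{lem:norm} gives $\|y(t+1)\|_*\le\max\{\|\tilde y\|_*,r/4\}$. This proves \eqref{eq:ind}.

Since $(1-2/n_0)^{n_0}<1/4$, claim (iii) follows.
\end{proof}

\subsection{Meeting exactly}

In the next three lemmas, both copies follow the same policy $\pi\in\Pi_H$.

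\begin{lemma}\label{lem:roll}
Suppose $\|q\|_1,\|q'\|_1>H$ and $F(q)+\|q-q'\|\le r$, where $r\ge1$. Then independent copies from $x$ and $x'$ have equal queue lengths at time $\lceil Cr\rceil$ with probability at least $e^{-Cr}$.
\end{lemma}

\begin{proof}
Let $\bar w_m=\max\{w_m^*(q),w_m^*(q')\}$. Define a target $\bar q$, working upstream from the exit, by $\bar q_i=\bar q_{i^+}+\lfloor\bar w_m/\mu_i\rfloor$ for $i\in\mathcal N_m$. By Lemma~\ref{lem:F}, the deficit $\xi=\bar q-q$ satisfies $0\le\xi_i-\xi_{i^+}\le Cr$. Thus $\xi$ is nonnegative, is nonincreasing along routes, and has $\|\xi\|_1\le Cr$. The same is true of $\bar q-q'$.

If $\xi\ne0$, some source has positive deficit. Let $i^*$ be the first queue on its route with $\xi_{i^*}>\xi_{(i^*)^+}$. Let one job arrive at this source, with no other arrival or completion in that slot.

Suppose the added unit is at a queue $i\in\mathcal N_m$ that precedes $i^*$. Since $\xi_i=\xi_{i^+}$, the weight of $i$ is $\mu_i(\lfloor\bar w_m/\mu_i\rfloor+1)>\bar w_m\ge0$. All other weights at server $m$ are at most $\bar w_m$. No job has left the network, so the guard is in force and serves $i$. Let this service complete, with no other arrival or completion.

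Within $N$ slots the unit reaches $i^*$. The new deficit $\xi-e_{i^*}$ is again nonnegative and nonincreasing along routes. Repeating the procedure leads to $\bar q$ within $Cr$ slots. After that, prescribe no arrivals or completions until time $\lceil Cr\rceil$. Each prescribed slot has conditional probability at least $\eta^{2N}$. Apply this argument to both copies.
\end{proof}

\begin{lemma}\label{lem:ages}
If $q=q'$ and $t\ge C(\ell+\|q\|)$, then some coupling has $x(t)=x'(t)$ with probability at least $\eta^N/2$.
\end{lemma}

\begin{proof}
Use common arrivals and common randomness for the actions. In both copies, let the $k$th service slot at queue $i$ end in a completion if $\chi_{i,k}\le p_i(z_i)$, where the $\chi_{i,k}$ are shared independent uniform variables. With probability $\eta^N$, all $\chi_{i,1}\le\eta$. On this event the queue lengths agree forever, and the ages at a queue agree once it has been served.

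If some queue of the first copy is not served before time $t$, then all arrivals at a source feeding it are still present. There are at least $\eta t/2$ such arrivals, except with probability $C/t$. By Lemma~\ref{lem:drift}, $\Prob(\|q(t)\|_1\ge\eta t/2)\le C(\ell+\|q\|)/t$. So every queue is served, except with probability $\eta^N/2$.
\end{proof}

\subsection{Completing the proof}

\begin{lemma}\label{lem:overlap}
If $\Psi(x),\Psi(x')\le16$ and $t\ge CT$, then $\|P_\pi^t(x,\cdot)-P_\pi^t(x',\cdot)\|_{\rm TV}\le1-e^{-C\Lambda}$.
\end{lemma}

\begin{proof}
We choose a large integer constant $a$, and then a larger constant $a'$. Run the copies independently for $aT$ slots. By Lemma~\ref{lem:lift}, with probability at least $e^{-Ca\Lambda}$ both end within $C_1\sqrt a\,\ell$ of $y^\circ=aT\zeta$. Fix two such end states and restart the clock.

\textbf{Confinement.} Let $T'=(2n_0+1)T$, and consider pure back-pressure from either state. By \eqref{eq:quad},
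\[
\|\hat q(t)-y^\circ\|^2+2\sum_{t'<t}F(q(t'))+(2F(y^\circ)+C)(T'-t),\qquad 0\le t\le T',
\]
is a nonnegative supermartingale. Since $F(y^\circ)\le CaT\delta^2$, its initial value is at most $Ca\ell^2$. So for $r=C_2\sqrt a\,\ell$, with $C_2$ independent of $a$,
\begin{equation}\label{eq:confine}
\Prob\Big(\max_{t\le T'}\|q(t)-y^\circ\|>\frac r4\Big)\le\frac18,\qquad \sum_{t<T'}\E F(q(t))\le Ca\ell^2 .
\end{equation}
Since $\|y^\circ\|\ge\gamma a\ell$, we can fix $a$ so that $\|y^\circ\|-3r>H$. From now on constants may depend on $a$.

\textbf{Stages.} Let $r_k=2^{-k}r$, and let $k_*$ be the first $k\ge0$ with $r_k\le a'\Lambda$. For $k<k_*$ put $s_k=\lfloor\min\{r_k^3,2^{-k}T\}\rfloor$. For these $k$ we have $r_k>a'$ and
\[
\frac{2^{-k}T}{r_k}=\frac Tr\ge\frac{\ell^2}{\Lambda r}=\frac{r}{C_2^2a\Lambda}\ge\frac{a'}{C_2^2a}.
\]
So for large $a'$, each pair $(r_k,s_k)$ meets the conditions of Lemma~\ref{lem:half}. Let $\tau_k=n_0\sum_{j<k}s_j\le2n_0T$. For an offset $t_0$, define, under pure back-pressure from the first state,
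\[
\Sigma(t_0)=\sum_{k<k_*}\frac{1+\E F(q(t_0+\tau_k))}{r_k}+\frac{\E F(q(t_0+\tau_{k_*}))}{a'\Lambda}.
\]
We have $\sum_{k<k_*}1/r_k\le2/(a'\Lambda)$. By \eqref{eq:confine}, the average of $\Sigma$ over $0\le t_0<T$ is at most $C/a'$. Fix an offset with $\Sigma(t_0)\le C/a'$.

Run two independent back-pressure copies for $t_0$ slots, and then run stages $k=0,\dots,k_*-1$. At stage $k$, apply Lemma~\ref{lem:half} with $(r_k,s_k)$ if $\|q-q'\|_*\le r_k$. Otherwise run independent back-pressure copies for $n_0s_k$ slots. The first path has exactly the back-pressure law. By the chain rule and convexity, the second has relative entropy at most
\[
\sum_{k<k_*}\frac{Cr_k^2}{s_k}\le C\sum_{k<k_*}\Big(\frac1{r_k}+\frac{2^{-k}r^2}{T}\Big)\le C\Lambda .
\]

Consider the event that the following all hold:
\begin{itemize}
\item the first path stays within $r/4$ of $y^\circ$, and the second does so until time $t_0$;
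\item every stage meets the distance bounds in Lemma~\ref{lem:half}(iii);
\item $F(q)\le a'\Lambda$ at the end.
\end{itemize}
Its probability is at least $1-\frac18-\frac18-C\Sigma(t_0)$, which exceeds $1/2$ for large $a'$. On this event the pair of paths lies in the set $\mathcal A$ on which both paths stay above the threshold and end with $F(q)+\|q-q'\|\le2a'\Lambda$.

By Lemma~\ref{lem:ent}, some coupling of the two back-pressure laws gives $\mathcal A$ probability at least $e^{-C\Lambda}$. A path that stays above the threshold has the same probability under $\pi$ as under back-pressure. We may therefore restrict this coupling to $\mathcal A$ and complete it to a coupling of the two laws under $\pi$.

\textbf{Meeting.} On $\mathcal A$, apply Lemma~\ref{lem:roll}. The queue lengths then agree with conditional probability at least $e^{-C\Lambda}$. At most $CT$ slots have passed in total, so $\|q\|\le CT$. Apply Lemma~\ref{lem:ages} to the remaining slots.
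\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mix}]
Choose an integer $t_*\le CT$ for which Lemma~\ref{lem:overlap} applies and $P_\pi^{t_*}\Psi\le\Psi/2+2$. Let $\epsilon_0=e^{-C\Lambda}$ be the overlap in that lemma. Consider the metric
\[
\mathsf d(x,x')=\mathbf 1\{x\ne x'\}\,(2+\epsilon_0b/4),\qquad b=\Psi(x)+\Psi(x').
\]
Couple the laws after $t_*$ slots maximally. If $b>16$, the expected distance is at most $2+\epsilon_0(b/2+4)/4$. If $b\le16$, it is at most $2(1-\epsilon_0)+\epsilon_0(b/2+4)/4$. In both cases it is at most $(1-\epsilon_0/6)\,\mathsf d(x,x')$.

The transport distance for $\mathsf d$ between laws $\nu$ and $\nu'$ is $\sum_x|\nu(x)-\nu'(x)|(1+\epsilon_0\Psi(x)/4)$. Hence $P_\pi^{t_*}$ is a contraction on the complete space of laws that integrate $\Psi$. Its unique fixed point $\nu^\pi$ is stationary, because $\nu^\pi P_\pi$ is also a fixed point. Lemma~\ref{lem:drift} gives $\nu^\pi\Psi\le2$, and therefore
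\[
\sum_{x'}|P_\pi^t(x,x')-\nu^\pi(x')|\,\Psi(x')\le C\epsilon_0^{-1}(1-\epsilon_0/6)^{\lfloor t/t_*\rfloor}\,\Psi(x).
\]
Since $t_*/\epsilon_0\le\Gamma\delta^{-2}$ and $W/\Gamma\le\Psi\le CW$, this proves \eqref{eq:mix}. Uniqueness of $\nu^\pi$ and the bound on $\tmix^\pi$ follow. The proof works for every small enough constant $\kappa$.

From $\nu^\pi\Psi\le2$ we get $J(\pi)=\nu^\pi c\le C\ell$. For the lower bound, let $m$ be a most heavily loaded server. The nonnegative process $Y_m$ has drift at least $-\delta$. Its increments have conditional variance at least $\gamma$, because of the arrivals at a source feeding $m$. So $Y_m^2$ has drift at least $\gamma-2\delta Y_m$. Averaging under $\nu^\pi$ gives $\nu^\pi Y_m\ge\gamma/(2\delta)$, and hence $J(\pi)\ge\gamma/\delta$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

(a) Let $m$ be a most heavily loaded server. Start with $\lceil a\ell\rceil$ fresh jobs in one of its queues, where $a$ is a large constant. The workload $Y_m$ has bounded increments and drift at least $-\delta$. For $t\le\delta^{-2}$, Chebyshev's inequality gives $\Prob(Y_m(t)\ge a\ell/2)\ge3/4$. Since $\nu^\pi Y_m\le C\ell$, this event has stationary probability at most $1/4$.

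(b), (c) Fix an integer $b$ with $1\le b\le H/2$, allowing $H=\infty$. Below the threshold, use the following rule. If both queues are nonempty, serve a shorter one. If only one is nonempty, serve it only when its length exceeds $b$.

Start from $(b,0)$, and let $\tau$ be the first time that $q_2=b$ or $q_1+q_2>H$. Before $\tau$ we have $q_1\ge b>q_2$, and $q_2$ has drift at most $-1/4$ whenever it is positive. The total $q_1+q_2$ has drift $-\delta/2$ whenever it exceeds $b$. Apply Lemma~\ref{lem:cosh} to $q_2$, with $L=0$ and $1$ in place of $\delta$. Apply it also to $q_1+q_2$, with $L=b$. Optional stopping gives
\[
\Prob(\tau\le t)\le Cte^{-\gamma b}+C(1+\delta^2t)e^{-\gamma\delta H}.
\]
If $\delta H\ge C$, this is at most $1/8$ for all $t\le\bar t=\gamma\min\{e^{\gamma b},\delta^{-2}e^{\gamma\delta H}\}$, after decreasing $\gamma$. For such $t$ we have $\Prob(q_1(t)>q_2(t))\ge7/8$. The symmetric statement holds from $(0,b)$. One of the sets $\{q_1>q_2\}$ and $\{q_2>q_1\}$ has stationary probability at most $1/2$. So the mixing time from one of the two states is at least $\bar t$.

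For (b), take $b=\lfloor H/2\rfloor$. Since $H\ge1/\delta$, we have $e^{\gamma b}\ge\gamma'H^2e^{\gamma'H}\ge\gamma'\delta^{-2}e^{\gamma'\delta H}$ for a smaller constant $\gamma'$.

For (c), take $H=\infty$ and $b=\lceil1/\delta\rceil$. Lemma~\ref{lem:cosh}, applied to $q_1+q_2$, gives a stationary distribution and the bound $J\le C/\delta$. The stationary distribution is unique, because any two states lead to their coordinatewise maximum. \qed

\section{Proof of Theorem~\ref{thm:price}}

Service is geometric, so $\hat q=q$ and the state is $q$. We use the vanishing discount method \citep{Sennott}. Let $V_\alpha$ be the optimal cost with discount factor $\alpha$. Put
\[
h=V_\alpha-V_\alpha(0),\qquad J_\alpha=(1-\alpha)V_\alpha(0).
\]
Then $h+J_\alpha=c+\alpha\min_uP_uh$, where $P_u$ is the kernel of action $u$. Lemma~\ref{lem:drift} with $H=0$ gives $J_\alpha\le C/\delta$.

A controller at $q$ can imitate one at $q+e_i$ by simulating a fictitious job. Hence $h$ is nondecreasing and nonnegative. Define
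\[
\psi=(\delta h+\delta^{-2})^{1/2},\qquad \vartheta(q)=\min\{\|q\|/\delta,\ 1/(1-\alpha)\}.
\]

\textbf{Lower bound on $h$.} Let $Y$ be the total workload of the exit servers. Then $\gamma\|q\|\le Y\le C\|q\|$, and $Y$ has drift at least $-MB\delta$ under every action. If $\|q\|\ge C/\delta$, it follows that $\E c(q(t))-J_\alpha\ge\gamma\|q\|$ for all $t\le\gamma\|q\|/\delta$. Iterate the optimality equation over these times and use $h\ge0$. This gives
\begin{equation}\label{eq:hlow}
h(q)\ge\gamma\|q\|\,\vartheta(q)\qquad\text{when }\|q\|\ge C/\delta .
\end{equation}
Since $\|q\|\ge\delta\vartheta(q)$ and $\psi\ge1/\delta$, we obtain $\vartheta\le C\psi/\delta$ at every state.

\textbf{Lipschitz bound.} From $q+e_i$, tag one job at queue $i$ and run the discount-optimal policy on the other jobs. Serve the tagged job only when its server would otherwise idle. This is allowed because jobs within a queue are interchangeable. Treat discounting as killing with probability $1-\alpha$ per slot, and set all functions to zero after killing. Then $h(q+e_i)-h(q)$ is at most the expected lifetime of the tagged job.

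Let $\tau$ be the time it spends at its current queue, which belongs to server $m$, and let $q(t)$ describe the other jobs. Their workload $Y_m$ has drift at most $-\delta+\mathbf 1\{m\text{ serves none of them}\}$. The expected number of such slots before $\tau$ is at most $1/\eta$. Hence $\delta\,\E\tau\le Y_m(q)+1/\eta$. Also $\E\tau\le1/(1-\alpha)$. Together with the bound on $\vartheta$, this gives $\E\tau\le C\psi(q)/\delta$.

The drift of $h$ is $J_\alpha-c\le C/\delta$, so
\[
\E\psi(q(\tau))^2\le\psi(q)^2+C\,\E\tau\le C\psi(q)^2 .
\]
Repeating over the at most $N$ queues on the route gives $0\le h(q+e_i)-h(q)\le C\psi(q)/\delta$. Therefore $0\le\psi(q+e_i)-\psi(q)\le C$.

\textbf{The limit.} These bounds are uniform in $\alpha$, so $h$ and $J_\alpha$ converge pointwise along a sequence $\alpha\uparrow1$. Transitions have finite support, so the limits satisfy $h+J_0=c+\min_uP_uh$. The Abelian theorem gives $J_0\le J^*$. The limit $\psi$ is $C$-Lipschitz, and by \eqref{eq:hlow} it satisfies $\gamma\|q\|\le\psi\le1/\delta+C\|q\|$.

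Let $\pi^*$ attain the minimum in the optimality equation. By concavity, the drift of $\psi$ under $\pi^*$ is at most $\delta(J_0-c)/(2\psi)$. This is at most $-\gamma\delta$ when $\psi>C/\delta$. Lemma~\ref{lem:cosh} now gives a function $f$ such that
\[
P_{\pi^*}f-f\le C\delta^2,\qquad \gamma e^{\gamma\delta\|q\|_1}\le f\le Ce^{C\delta\|q\|}.
\]

\textbf{Joining the two policies.} For $b\ge0$, define
\[
f_1=h+b\,\delta^{-3}f,\qquad f_2=C_3\delta^{-1}\|q\|^2+C_4\delta^{-3}.
\]
Under $\pi^*$ we have $c+Pf_1-f_1\le J^*+Cb/\delta$. By Lemma~\ref{lem:F}, we can choose $C_3$ so that $c+Pf_2-f_2\le0$ under back-pressure whenever $\|q\|\ge C/\delta$. Next choose $C_4$ so that $f_1\le f_2$ at all remaining states, for every $b\le1$.

The lower bound on $f$ gives $f_2/f\le C\delta^{-3}e^{-\gamma\delta\|q\|_1}$. So the choice $b=Ce^{-\gamma\delta H}$ ensures that $f_1>f_2$ whenever $\|q\|_1>H$.

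Suppose this $b$ is at most $1$. Let $\pi$ follow $\pi^*$ where $f_1\le f_2$, and back-pressure elsewhere. Then $\pi\in\Pi_H$, and $\bar f=\min\{f_1,f_2\}\ge0$ satisfies $c+P_\pi\bar f-\bar f\le J^*+Cb/\delta$. Summing over time gives
\[
J(\pi)\le J^*+C\delta^{-1}e^{-\gamma\delta H}.
\]
If $b>1$, then $\delta H\le C$, and back-pressure satisfies the same bound because its cost is at most $C/\delta$. Finally, let $H\to\infty$ and use $J(\pi)\ge\gamma/\delta$. This shows that $J^*\ge\gamma/\delta$, which gives the relative bound. \qed

\section{Proof of Theorem~\ref{thm:eval}}

Write $P=P_\pi$, $\nu=\nu^\pi$ and $J=J(\pi)$. We have $|c-J|\le\Gamma\delta^{-1}\sqrt W$. By \eqref{eq:mix} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:decay}
|P^tc(x)-J|\le\Gamma\delta^{-1}\sqrt{W(x)}\,e^{-\delta^2t/\Gamma}.
\end{equation}
Lemma~\ref{lem:drift} gives $P^tW\le\Gamma W$.

(a) For $s\le t$, conditioning on $x(s)$ gives
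\[
\big|\E[(c(q(s))-J)(c(q(t))-J)]\big|\le\Gamma\delta^{-2}W(x)\,e^{-\delta^2(t-s)/\Gamma}.
\]
Sum over $s,t<n$ and divide by $n^2$.

(b) We use the decomposition of \citet{WZY}. Let $P,\nu$ belong to $\theta$ and $P',\nu'$ to $\theta'$. The function $V=\sum_{t\ge0}(P^tc-J)$ solves $V-PV=c-J$, and $|V|\le\Gamma\delta^{-3}\sqrt W$. Integrating this equation against $\nu'$ gives
\begin{equation}\label{eq:pdl}
J(\theta')-J(\theta)=\sum_{x:\,\|q\|_1\le H}\nu'(x)\sum_u\big(\pi_{\theta'}(u|q)-\pi_\theta(u|q)\big)P_uV(x).
\end{equation}
On this set of states, $|P_uV|\le\Gamma\delta^{-3}$. The same identity holds with $c$ replaced by any function bounded by $1$, and then $|P_uV|\le\Gamma\delta^{-2}$ there. Hence $\|\nu'-\nu\|_1\le\Gamma\delta^{-2}L_0\|\theta'-\theta\|$.

Replacing $\nu'$ by $\nu$ in \eqref{eq:pdl} changes it by at most $\Gamma L_0^2\delta^{-5}\|\theta'-\theta\|^2$. Replacing the policy difference by its linearization changes it by at most $\Gamma L_1\delta^{-3}\|\theta'-\theta\|^2$. What remains is linear in $\theta'-\theta$. This proves differentiability and the stated bound.

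(c) Now let $P',\nu'$ belong to $\lambda'$. This vector satisfies Assumption~\ref{as:model} with $\eta/2$, and its slack lies in $[\delta/2,2\delta]$. Taking $\kappa$ small enough, Lemma~\ref{lem:drift} for $\lambda'$ gives $\nu'W\le\Gamma$.

Let $t=\lceil\delta^{-2}\rceil$ and $\bar V=\sum_{k\ge0}(P^{kt}c-J)$. By \eqref{eq:decay}, $|\bar V|\le\Gamma\delta^{-1}\sqrt W$. As in (b), $J'-J=\nu'((P')^t-P^t)\bar V$. Only the arrival law has changed, so
\[
\chi^2\big((P')^t(x,\cdot)\,\big\|\,P^t(x,\cdot)\big)\le(1+C\|\lambda'-\lambda\|^2)^t-1\le C\|\lambda'-\lambda\|^2\delta^{-2}.
\]
By the Cauchy--Schwarz inequality,
\[
|J'-J|\le C\|\lambda'-\lambda\|\,\delta^{-1}\,\nu'\big[(P^t\bar V^2)^{1/2}\big]\le\Gamma\delta^{-2}\|\lambda'-\lambda\|.
\]
Divide by $J\ge\gamma/\delta$. \qed

\section{Proof of Theorem~\ref{thm:zo}}

Lemma~\ref{lem:drift} allows switching, so $\E W(x(t))\le\Gamma$ throughout the run. By Theorem~\ref{thm:eval}(a), every estimate has mean absolute error at most $\epsilon_n=\Gamma\delta^{-2}/\sqrt n$. For real numbers $a$ and $e$, checking the two signs of $a$ shows that
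\begin{equation}\label{eq:compare}
a\,\mathbf 1\{a+e<0\}\le-[-a]^++|e| .
\end{equation}

(a) Apply \eqref{eq:compare} with $a=J(\theta_k+\beta v_k)-J(\theta_k)$, and with $e$ the difference of the two estimation errors. The left side is $J(\theta_{k+1})-J(\theta_k)$. Summing over $k$ and using $0\le J\le C\ell$ gives
\[
\E\big[J(\bar\theta)-J(\bar\theta+\beta v)\big]^+\le C\ell/K+2\epsilon_n .
\]
The claim follows from $J(\bar\theta)\ge\gamma/\delta$.

(b) Let $a_j=\beta\ip{\nabla J(\theta_k)}{v_{k,j}}$. By Theorem~\ref{thm:eval}(b), the difference $\hat J_{k,j}-\hat J_{k,0}$ equals $a_j$ up to an error of mean absolute value at most $L_J\beta^2|\mathcal D_j|/2+2\epsilon_n$.

Given $\theta_k$, the variable $a_j$ is symmetric and satisfies $\E a_j^4\le3(\E a_j^2)^2$. H\"older's inequality gives $\E[-a_j]^+\ge(\E a_j^2)^{1/2}/(2\sqrt3)$. Moreover, $\sum_j(\E a_j^2)^{1/2}\ge\beta\|\nabla J(\theta_k)\|$. Apply Theorem~\ref{thm:eval}(b) to the update, and \eqref{eq:compare} to each block:
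\[
\E[J(\theta_{k+1})-J(\theta_k)]\le-\frac{\beta}{2\sqrt3}\,\E\|\nabla J(\theta_k)\|+L_J\beta^2d+2D\epsilon_n .
\]
Summing over $k$ gives
\[
\E\|\nabla J(\bar\theta)\|\le2\sqrt3\Big(\frac{C\ell}{\beta K}+L_J\beta d+\frac{2D\epsilon_n}{\beta}\Big).
\]
With the stated choices, each of the three terms is at most $\varepsilon/12$. \qed

\end{document}
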